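# On the Number of Pieces of Minimum-time Paths of Bounded Curvature in Layered Terrain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubins' theorem reduces the search for a shortest path of bounded curvature to a finite list of path types. We ask whether such a list exists when the speed and the minimum turning radius change from region to region, with each boundary belonging to its faster side. For $N\ge2$ parallel layers, we prove that every minimum-time path crosses each boundary at most $1100N$ times and consists of at most $8000N^2$ arcs and segments. These bounds do not depend on the speeds, the radii, the widths of the layers, or the end configurations. Tangential contact and sliding are allowed, and finiteness of the number of crossings is not assumed. Both orders of growth are sharp, even with only two kinds of terrain. For boundaries that are not all parallel, we show that no bound in terms of $N$ holds in general: four rectangles and their complement can force arbitrarily many crossings.

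## 1 Introduction

### 1.1 Background

Dubins [6] proved that a shortest planar path of bounded curvature between two configurations has at most three pieces, each a circular arc $\mathcal C$ or a segment $\mathcal L$. Proofs based on the Maximum Principle appear in [4,12]. The theorem is useful because a single finite list of path types serves for all data.

Sanfelice, Yong and Frazzoli [11], continuing [10], studied a vehicle whose speed and turning radius depend on the region it occupies. They derived necessary conditions at a crossing, including an extension of Snell's law, and listed candidate types for paths that cross a boundary at most once. Their analysis supposes that the path crosses finitely often and does not slide along a boundary. It does not bound the number of crossings, so it leaves open whether a finite list exists, even for two half-planes. Finiteness of the number of crossings is also a hypothesis in the regional control theory of [3].

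Curvature bounds that vary continuously with altitude are treated in [7,9]. Heterogeneous speed without a curvature bound is the weighted region problem [8]. For constant speed and radius, Agarwal et al. [1] obtained a finite list inside a convex polygon. Among general obstacles, the number of pieces appears as a separate parameter in the running time of the algorithm in [2].

### 1.2 Contributions

We prove three results, under the convention that a boundary belongs to its faster side.

- For $N$ parallel layers, every minimum-time path crosses each boundary $O(N)$ times and has $O(N^2)$ pieces, with absolute constants (Theorem 1). Hence one finite list of types serves for all data, and the minimum time is a piecewise analytic function of the data (Corollary 1).
- There are terrains with $N=2n+1$ layers of two alternating kinds in which every minimum-time path between two given configurations makes at least $n^2$ crossings (Theorem 2).
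- With five polygonal regions that are not parallel layers, the number of crossings can be arbitrarily large (Theorem 3).

To our knowledge, no bound independent of the data was known even for $N=2$. The constants are not optimized, and we do not determine the smallest list.

The proofs use no adjoint equation. We cut a path into vertically monotone parts, rearrange them, and merge some of them. Two ingredients are classical, namely pointwise sorting of Lipschitz functions and the splicing of closed trails used for Euler tours. Inside a single layer we use [1].

Section 2 formulates the problem. Section 3 proves the upper bound, and Section 4 gives the two lower bounds.

### 1.3 Notation

Headings $\theta$ are measured from the vertical axis. A configuration is a point together with a heading modulo $2\pi$. For $|c|<1$, let
$$\lambda(c)=\frac1{\sqrt{1-c^2}},\qquad m(c)=c\lambda(c),\qquad \omega(c)=\lambda(c)-m(c)=\sqrt{\frac{1-c}{1+c}} .$$
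The function $m$ is increasing, $\omega$ is decreasing, and $\lambda'(c)=c\lambda(c)^3$.

## 2 Problem Statement and Solution Approach

The plane is partitioned into polygonal regions $\mathcal P_1,\dots,\mathcal P_N$. In $\mathcal P_q$ the speed is $v=v_q>0$ and the minimum turning radius is $r=r_q>0$. Each boundary point belongs to a fastest region adjacent to it. A *path* is a curve, parametrized by arc length $s$, whose heading is Lipschitz and satisfies
$$x'=\sin\theta,\qquad y'=\cos\theta,\qquad |\theta'|\le 1/r(x,y)\quad\text{a.e.}$$
Its travel time is $T=\int ds/v$. We have $\theta'=0$ almost everywhere on the set where a path lies on a given line, so the radius assigned to a boundary is immaterial.

A *piece* is a segment $\mathcal L_q$, or an arc $\mathcal C_q^\pm$ of radius $r_q$, that lies in $\mathcal P_q$ except possibly for its ends. The *type* of a concatenation of pieces is its sequence of symbols.

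**Problem 1.** Determine whether there is a finite list of types, depending only on $N$, that contains all minimum-time paths. If so, determine how many pieces are needed.

**Lemma 1 (compactness).** *A sequence of paths with bounded times and initial points has a subsequence that converges in $C^1$ to a path, whose time is at most the lower limit of the times. In particular, any two configurations are joined by a minimum-time path.*

**Proof.** The lengths are bounded, so the Arzelà–Ascoli theorem applies. The curvature bound passes to the limit inside each region and is automatic on the boundaries. Since $1/v$ is lower semicontinuous, Fatou's lemma gives the bound on the time. Finally, any two configurations are joined by a Dubins path of radius $\max_q r_q$. ∎

We use the following result of Agarwal et al.

**Theorem A [1].** *For a constant turning radius, any shortest path between two configurations within a closed convex polygon consists of at most eight parts, each a segment or an arc of that radius.*

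In the rest of this section and in Section 3, the terrain is *layered*: $N\ge2$ and $\mathcal P_q=\mathbb R\times I_q$, where $I_1<\dots<I_N$ are nondegenerate intervals. The *number of crossings* $\chi_q$ of the $q$-th boundary is the supremum of those $k$ for which there are $s_0<\dots<s_k$ at which the path lies alternately in $\mathcal P_1\cup\dots\cup\mathcal P_q$ and in its complement.

We measure height by $z=\int_0^y d\eta/r(\eta)$ and regard each $I_q$ as a range of $z$. For a part of a path, let
$$L_q=\int \frac{ds}{r_q},\qquad X_q=\int\sin\theta\,\frac{ds}{r_q},\qquad E_q=L_q-X_q,$$
where the integrals are over its portion in $\mathcal P_q$. Its time and horizontal displacement are
$$T=\sum_q \frac{r_q}{v_q}L_q,\qquad \mathbf X=\sum_q r_qX_q .$$

A *pass* is the closure of a maximal part of the path on which $\cos\theta\ne0$. Along a pass, $c=\sin\theta$ is a function of $z$, called the *profile*. The curvature bound says exactly that the profile is $1$-Lipschitz. The quantities $L_q,X_q,E_q$ are the integrals of $\lambda(c),m(c),\omega(c)$ with respect to $z$. Conversely, a $1$-Lipschitz function on a compact interval, with $|c|<1$ in the interior and $\lambda(c)$ integrable, defines a pass. This pass can be traveled upward or downward with the same $L_q$ and $X_q$. A path is *finite* if it has finitely many passes.

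We draw profiles in the strip $\{(z,c):|c|\le1\}$ and use the following terms.

- A *node* is a point $(z,\pm1)$. It represents a horizontal heading at height $z$.
- An *edge* is a profile whose two ends are nodes. It is *short* if both ends are in one layer and *long* otherwise. A $1$-Lipschitz function that also reaches $\pm1$ at finitely many interior points is regarded as a chain of edges.
- A *slide* is a horizontal segment. It is located at a node.
- A *system* is a finite collection of edges and slides, with repetitions allowed. Its *support* is the union of the graphs of its edges and the nodes of its slides. The degree of a node is the number of edge ends there.
- A system is *traversable* from a node $A$ to a node $B$ if its support is connected and contains $A$ and $B$, and its nodes of odd degree are $A$ and $B$ (none if $A=B$).

A finite path with horizontal end tangents defines a traversable system. The quantities $L_q,X_q,E_q,\chi_q$ extend to systems by addition. Note that $\chi_q$ is the number of lower edge ends minus the number of upper edge ends in $I_1\cup\dots\cup I_q$.

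Our approach is to sort the edges so that they do not cross in the strip. Planarity then groups the long edges into $O(N)$ bundles. We show that a large bundle can be replaced by fewer edges, with the same displacement and no more length in any layer.

## 3 Properties of Optimal Paths

### 3.1 Rearrangement of paths

A *rearrangement* of a system is a system with the same support, the same numbers of upper and of lower edge ends at each node, and the same $L_q$ and $X_q$. Rearrangement preserves $T$, $\mathbf X$, each $\chi_q$, and traversability.

**Lemma 2 (splicing).** *A system traversable from $A$ to $B$ can be rearranged into the system of a finite path from $A$ to $B$.*

**Proof.** By the degree condition, the system splits into a trail from $A$ to $B$ and closed trails, a slide counting as a closed trail. Each trail defines a path, because a path with horizontal heading may continue upward or downward.

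While closed trails remain, connectedness gives one that meets the current path at a point $(z,c)$. Start the closed trail at that point. If $|c|<1$, orient it to move vertically in the same sense as the current path. The headings then agree, so we can insert it and translate the rest of the path horizontally. ∎

From now on, edges are extended to $\mathbb R$ by their end values when they are compared.

**Lemma 3 (sorting).** *Let $c_1\ge\dots\ge c_k$ be obtained by sorting, at each height, the values of the extended edges of a system. Take as new edges the restrictions of each $c_i$ to the closures of the components of $\{|c_i|<1\}$, and keep the slides. The result is a rearrangement. An arbitrarily small perturbation that fixes the ends makes its edges disjoint in the open strip.*

**Proof.** Each $c_i$ is $1$-Lipschitz. Between consecutive heights of old edge ends, the numbers of functions equal to $1$ and to $-1$ are constant. So there are finitely many new edges.

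The multiset of values at each height is unchanged, which preserves the support, $L_q$ and $X_q$. The number of upper ends at $(z,1)$ is the number of functions equal to $1$ at $z$ minus the number equal to $1$ just below $z$. It is therefore preserved, and the other ends are counted in the same way.

For the last claim, replace $c_i$ by $c_i+\varepsilon_i(1-c_i^2)$, with small $\varepsilon_1>\dots>\varepsilon_k$. ∎

We call such a system *sorted*. Statements that an edge lies between two others refer to the perturbed drawing.

Consider a sorted system traversable from $A$ to $B$. Cut the lines $c=\pm1$ according to the layers, and cut them further so that neither $A$ nor $B$ is interior to a part. This gives at most $2N+2$ intervals, arranged cyclically around the strip. A *bundle* is the set of long edges joining two given intervals. The pairs of intervals that are joined form a simple outerplanar graph. Hence
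$$\text{there are at most } 2(2N+2)-3=4N+1 \text{ bundles.}\tag{1}$$

Fix a bundle with lower ends in a layer $D$ and upper ends in a layer $U$. Reflecting $x$ if necessary, assume that its upper ends are on $c=1$. List its edges as $e_1\ge e_2\ge\cdots$, with domains $[b_l,t_l]$. Then $t_l$ is nondecreasing. The sequence $b_l$ is nonincreasing if the lower ends are on $c=1$, and nondecreasing if they are on $c=-1$. The *upper gap* $l$ is the closed segment joining the upper ends of $e_l$ and $e_{l+1}$. The *lower gap* $l$ is defined in the same way.

For $i<j$, the *block* framed by $e_i$ and $e_j$ consists of $e_i,\dots,e_j$, the short edges with both ends in one of the gaps $i,\dots,j-1$, and the slides in these gaps. By planarity, the block contains everything between its frames, and each frame separates the block from the material beyond that frame. Since the whole support is connected, it follows that
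$$\text{a block is connected and meets the rest of the system only on its frames.}\tag{2}$$

Nodes interior to a gap have even degree. So the short edges in a nondegenerate gap either have no odd nodes, or have the two ends of the gap as their odd nodes. In the second case we call the gap *linked*. It then contains a trail joining its ends, called a *link*.

If $l<l'$ are successive nondegenerate upper gaps, their common node has even degree and is the end of $l'-l$ edges of the bundle. Thus the linked nondegenerate upper gaps are exactly those whose index has a certain parity. We also call the degenerate upper gaps of that parity linked, with an empty link. If all upper gaps are degenerate, the parity may be chosen freely. The same applies to the lower gaps.

A bundle is a *spiral* if the parities for the upper and lower gaps are opposite, or can be chosen so.

### 3.2 Reduction of spirals

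Take consecutive edges of a spiral, numbered $e_0,\dots,e_{n+1}$ so that the odd upper gaps and the even lower gaps are linked. The edges $e_1,\dots,e_n$ and links between them form a trail. It starts at the lower end of $e_1$. It finishes at the lower end of $e_n$ if $n$ is even, and at the upper end if $n$ is odd.

Let $\Omega$ be the block framed by $e_0$ and $e_{n+1}$, with the frames removed and with one link from each frame to this trail removed. Thus $\Omega$ consists of the trail and of material in $D$ and $U$ that has only even degrees.

A *replacement* for $\Omega$ is a system, traversable between the ends of the trail, that has

- the same $\mathbf X$;
- no larger $L_q$ for any $q$, and smaller $L_q$ for some $q$;
- smaller $\sum_q\chi_q$.

Substituting a replacement for $\Omega$ preserves the parity of all degrees and keeps the two frames connected to each other. By (2), the whole system remains traversable.

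Let $p=\sup D$, $p'=\inf U$, $M=[p,p']$ and $d=p'-p$. For a function $h$ on $M$, its *cone* is $h(p')-(z-p')$ above $M$ and $h(p)-(p-z)$ below $M$.

Profiles will be merged by adding their length densities. If $h\ge0$ is defined by $\lambda(h)=\sum_i\lambda(c_i)$ for two or more profiles $c_i$, then $h\ge|c_i|$ and
$$h\lambda(h)^3|h'|\le\sum_i|c_i|\lambda(c_i)^3\le h\lambda(h)^3\quad\text{a.e.}\tag{3}$$
So $h$ is again $1$-Lipschitz. Merged functions on $M$ are defined at $p$ and $p'$ by continuity. If $d=0$, we give them the value $1$.

**Lemma 4 (spirals that keep their horizontal direction).** *If $e_0,\dots,e_9$ are nonnegative, then $\Omega$ has a replacement for $n=6$ or for $n=8$.*

**Proof.** All edges in $\Omega$ are nonnegative, and all its nodes are on $c=1$. So every part of $\Omega$ contributes nonnegatively to both $X_q$ and $E_q$. We replace $\Omega$ by one ascent from $b_1$ to a height $t^*$ and one descent to $b_n$.

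*Step 1: choice of $n$ and $t^*$.* Let $\psi(f)=m(1-f)$ for $0<f\le1$, and $\psi(f)=0$ for $f>1$. Then $\psi$ is nonincreasing, and $\Psi(f)=\int_0^f\psi$ is finite and concave. Put $\alpha_l=t_l-p'$ and $\beta_l=p-b_l$. The Lipschitz bound gives
$$X_U(e_l)\ge\Psi(\alpha_l),\qquad X_D(e_l)\ge\Psi(\beta_l).\tag{4}$$
For $t^*\in[t_3,t_n]$, write $\alpha^*=t^*-p'$ and $\Delta=\Psi(\alpha_n)-\Psi(\alpha^*)$.

If $\beta_7<d$, take $n=6$ and $t^*=t_3$. Otherwise take $n=8$, and let $t^*$ be the least point of $[t_3,t_8]$ at which
$$2\Delta\le\Psi(1-e_7(p')).\tag{5}$$
In this case, either $t^*=t_3$ or equality holds in (5). Also $1-e_7(p')\le d+\beta_7\le2\beta_7$, so concavity and (4) give
$$\Delta\le\Psi(\beta_7)\le X_D(e_7).\tag{6}$$

*Step 2: the new profiles.* The descent is
$$g=\max\{e_n,\ 1-(t^*-z)\}\quad\text{on }[b_n,t^*].$$
Since $t^*\ge t_3$, we have $g\le e_3$ on $M$. On $M$, define $h_0=e_1$, and define $h_1\ge0$ by
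$$\lambda(h_1)=\sum_{l=1}^n\lambda_l-\lambda(g),\qquad \lambda_l=\lambda(e_l).$$
Then $\lambda(h_1)\ge\lambda_1+\lambda_2+\sum_{l\ge4}\lambda_l$, so $h_1\ge h_0$. As in (3), and using $(\lambda_1+\lambda_2)^3\ge\lambda_1^3+7\lambda_2^3$, we obtain
$$\lambda(h_1)^3|h_1'|\le\lambda_1^3+3\lambda_2^3+\sum_{l\ge4}\lambda_l^3\le\lambda(h_1)^3 .$$
So $h_1$ is $1$-Lipschitz.

The upper gap $n-1$ is linked. Continue $e_{n-1}$ over this gap by the pointwise minimum of the edges of a link, and call the result $\hat e$. For $i=0,1$, extend $h_i$ by
$$h_i=\begin{cases}\max\{e_1,\ \text{cone of }h_i\}&\text{on }[b_1,p],\\ \max\{\hat e,\ 1-(t^*-z),\ \text{cone of }h_i\}&\text{on }[p',t^*].\end{cases}$$
Both functions are chains of edges from $(b_1,1)$ to $(t^*,1)$, and $h_0\le h_1$.

*Step 3: displacement in $D$ and $U$.* We claim that
$$X_V(h_1)+X_V(g)\le X_V(\Omega),\qquad V\in\{D,U\}.\tag{7}$$
If $f\le F$ and $F^*\le F$, monotonicity of $\psi$ gives
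$$\psi(\min\{f,F^*\})-\psi(f)\le\psi(F^*)-\psi(F).$$
We integrate this inequality, with $f=1-c$, in three situations.

(a) For $c=\hat e$ or $c=e_n$, taking the maximum with $1-(t^*-z)$ and discarding the part above $t^*$ lowers $X_U$ by at least $\Delta$. Here $F=t_n-z$ and $F^*=t^*-z$, and we use $\psi(f)\ge\psi(F)$ on the discarded part.

(b) The same operation raises $X_D(e_n)$ by at most $\Psi(d+\alpha_n)-\Psi(d+\alpha^*)\le\Delta$.

(c) Taking the maximum with a cone raises $X_V$ by at most $\Psi(f_0)$, where $f_0$ is the value of $f$ at the adjacent end of $M$. Here $F^*=\operatorname{dist}(z,M)$ and $F=f_0+F^*$.

By (a) and (c),
$$X_U(h_1)+X_U(g)\le X_U(\hat e)+X_U(e_n)-2\Delta+\Psi\big(\min\{1-e_{n-1}(p'),\alpha^*\}\big).$$
If $t^*=t_3$, the last term is at most $X_U(e_3)$ by (4). Otherwise it is at most $2\Delta$, by equality in (5). This proves (7) for $U$.

In $D$, (c) and (4) give $X_D(h_1)\le X_D(e_1)+X_D(e_2)$. If $n=6$, then $g=e_6$ in $D$, because there $1-e_6\le\beta_6<d\le t^*-z$. If $n=8$, then (b) and (6) give $X_D(g)\le X_D(e_8)+X_D(e_7)$. This proves (7) for $D$.

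*Step 4: matching the displacement.* We have $g\ge e_n$. Also $h_1\ge e_1$ below $p'$, and $h_1\ge\hat e$ above $p'$. Since $\omega$ is decreasing, in every layer
$$E_q(h_1)+E_q(g)\le E_q(\Omega)-E_q(e_2).\tag{8}$$
By (7) and (8), the pair $(h_1,g)$ is no longer than $\Omega$ in $D$ or in $U$. In the layers between them, the lengths are equal by construction. Add slides at $(b_1,1)$ and $(t^*,1)$ to make the lengths equal in $D$ and $U$ as well. By (8), the resulting system has displacement strictly greater than $\mathbf X(\Omega)$.

For $\tau\in[0,1]$, consider the system formed by $g$, the chain $(1-\tau)h_0+\tau h_1$, and these slides scaled by $\tau$. Its lengths and its displacement are continuous and nondecreasing in $\tau$. At $\tau=0$ the displacement is at most $\mathbf X(\Omega)$, by (7) and the inequality $g\le e_3$ on $M$. It therefore equals $\mathbf X(\Omega)$ at some $\tau<1$.

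The system at this $\tau$ differs from the one at $\tau=1$, so it is strictly shorter in some layer. It goes between $D$ and $U$ twice instead of $n$ times. Hence it is a replacement. ∎

When edges change sign, the displacement to be restored may have either sign. We then use a loop attached at a vertical tangent, since such a loop can be reflected.

**Lemma 5 (spirals with vertical tangents).** *Let $n=27$. Suppose that each of $e_1,\dots,e_n$ has a zero, and that their highest zeros $\zeta_l$ lie all below $M$, all in $M$, or all above $M$. Then $\Omega$ has a replacement.*

**Proof.** The edges are ordered and their upper ends are on $c=1$, so $\zeta_1\le\dots\le\zeta_n$. Write $e=e_{14}$, $\zeta=\zeta_{14}$ and $[b,t]=[b_{14},t_{14}]$.

*Step 1: a shortcut.* Let $g=e_1$ on $[b_1,\zeta_1]$ and $g=e_n$ on $[\zeta_n,t_n]$. On $[\zeta_1,\zeta_n]$, let
$$g=\begin{cases}\min\{e_1,\ \zeta_n-z,\ |z-\zeta|\}&\text{if the }\zeta_l\text{ are below }M,\\ \max\{e_n,0\}&\text{if they are in }M,\\ \max\{e_n,\ \zeta_1-z,\ -|z-\zeta|\}&\text{if they are above }M.\end{cases}$$
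Then $g$ is an edge joining the ends of the trail, and $g(\zeta)=0$. Put
$$\bar L_q=L_q(\Omega)-L_q(g),\qquad \bar X_q=X_q(\Omega)-X_q(g),\qquad \xi=\sum_q r_q\bar X_q .$$
We will attach at $(\zeta,0)$ one or two loops, each going up and down $[b,t]$ once. They must have total displacement $\xi$ and lengths at most $\bar L_q$, with one inequality strict. The reflection $c\mapsto-c$ fixes $(\zeta,0)$, so it is enough to obtain displacement $|\xi|$.

*Step 2: what is available in $M$.* On $M$ there is a nonnegative $1$-Lipschitz function $e^*$ such that
$$\lambda(e^*)\le\lambda(e_1)+\lambda(e_n)-\lambda(g),\qquad m(e^*)\ge|m(e_1)+m(e_n)-m(g)|.\tag{9}$$
If the $\zeta_l$ are below $M$, take $e^*=|e_1|$. If they are above $M$, take $e^*=|e_n|$. If they are in $M$, take $e^*=|e_n|$ below $\zeta_1$ and $e^*=\max\{e_1,-e_n\}$ above $\zeta_1$. Where $g$ equals $e_1$ or $e_n$, both relations in (9) are equalities. Elsewhere $e_n\le g=0\le e_1$, and both are immediate.

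*Step 3: what is available in $D$ and $U$.* Let $V\in\{D,U\}$. One of the groups $e_2,\dots,e_{13}$ and $e_{15},\dots,e_{26}$ reaches at least as far into $V$ as $e$ does. Call it the deep group, and let $e_V$ be its member adjacent to $e$.

Let $\gamma_V=\int_0^\delta\lambda(\max\{0,1-u\})\,du$, where $\delta$ is the length of $[b,t]\cap V$. By the Lipschitz bound, each edge of the deep group has $L_V\ge\gamma_V$.

In $V$, the edge $g$ follows $e_1$ or $e_n$ except along parts of at most three quarter circles. Each quarter circle has $L=\pi/2$ and $|X|=1$. They occur only if the $\zeta_l$ lie in $V$. In that case every $|e_l|$ runs from $0$ to $1$ within $V$, so
$$L_V(e_l)\ge\pi/2,\qquad E_V(|e_l|)\ge\pi/2-1 .$$
The other group thus covers the length of the quarter circles, and
$$\bar L_V\ge L_V(e)+L_V(e_V)+11\gamma_V .\tag{10}$$
Moreover, $L_V(e_l)\pm X_V(e_l)\ge E_V(|e_l|)$ for every $l$. Since $22(\pi/2-1)>3(\pi/2+1)$, the edges among $e_3,\dots,e_{26}$ other than $e$ and $e_V$ cover the contribution of the quarter circles to $L\pm X$. Hence
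$$\bar L_V-|\bar X_V|\ge E_V(|e|)+E_V(|e_V|)+E_V(|e_2|).\tag{11}$$

*Step 4: a loop with too much displacement.* On $[b,t]$, define the edge
$$a=\max\{0,\ 1-(z-b),\ 1-(t-z)\}.$$
Then $0\le a\le|e|$ and $a(\zeta)=0$. On $M$, define $h\ge0$ by
$$\lambda(h)=\lambda(e^*)+\sum_{2\le l\le26,\ l\ne14}\lambda(e_l).$$
It is $1$-Lipschitz by (3), and $h\ge\max\{|e_{13}|,|e_{15}|\}\ge|e|$. Extend $h$ to $[b,t]$ by taking, in each $V$, the maximum of $a$, $|e_V|$ and the cone of $h$.

On $[b,t]\cap V$, both $a$ and the cone are at most $\max\{0,1-u\}$, where $u$ is the distance to the nearer end of that interval. Therefore
$$L_V(a)\le2\gamma_V,\qquad L_V(h)\le L_V(e_V)+2\gamma_V .\tag{12}$$

The profiles $|e|$ and $h$ form a loop through $(\zeta,0)$. By (9), (10) and (12), its lengths are at most $\bar L_q$. Add slides at $(b,1)$ and $(t,1)$ so that its lengths in $D$ and $U$ equal $\bar L_D$ and $\bar L_U$. We claim that in every layer
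$$X_q(\text{loop})\ge|\bar X_q|+E_q(|e_2|).$$
In $V$, this follows from (11) and $h\ge|e_V|$. On $M$, the inequality $\omega(h)\le\omega(e^*)$ gives
$$m(h)+m(|e|)\ge m(e^*)+\sum_{l=2}^{26}m(|e_l|)+\omega(|e_2|),$$
and the claim follows from (9). So the loop has displacement strictly greater than $|\xi|$.

*Step 5: matching the displacement.* Suppose first that $|\xi|\ge2\mathbf X(a)$. Interpolate linearly from the loop $(a,a)$, without slides, to the loop of Step 4. The first edge vanishes at $\zeta$ throughout. As in Lemma 4, the displacement equals $|\xi|$ before the end of the interpolation, and some length is then strictly below $\bar L_q$.

Suppose now that $|\xi|<2\mathbf X(a)$. Define $a_1\ge0$ by $\lambda(a_1)=3\lambda(a)$. It is an edge by (3), and $m(a_1)\ge3m(a)$. Consider the two loops
$$(-a,-a)\qquad\text{and}\qquad(a,\ (1-\tau)a+\tau a_1),\qquad\tau\in[0,1].$$
Their total displacement runs from $0$ to at least $2\mathbf X(a)$, so it takes the value $|\xi|$. Their total length in layer $q$ is at most $6L_q(a)$, and
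$$6L_q(a)\le\bar L_q-L_q(e).$$
In $D$ and $U$, this follows from (10) and (12). On $M$, it holds because at each height one of the two groups of twelve edges satisfies $|e_l|\ge|e|\ge a$.

In both cases the new system goes between $D$ and $U$ at most five times instead of $27$. Hence it is a replacement. ∎

### 3.3 Optimal families of paths

**Proposition 1 (nonoptimal paths).** *Suppose that a finite path in a layered terrain crosses some boundary more than $K=240(4N+1)+2$ times. Then there is a finite path with the same end configurations, smaller $\sum_q\chi_q$, and strictly smaller time.*

**Proof.** Set aside the parts before the first and after the last horizontal tangent. Each crosses a given boundary at most once. Sort the system of the remaining part. It has more than $240(4N+1)$ long edges, so by (1) some bundle has at least $241$ edges. By Lemma 2, it suffices to make one replacement that keeps the system traversable.

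Any spiral with at least $120$ edges admits a replacement. Indeed, its edges fall into four consecutive classes. The nonnegative edges come first. The others follow according to whether their highest zero is below, in, or above $M$. One class has at least $30$ edges. After dropping its first edge if necessary, we can number it as in Section 3.2 and apply Lemma 4 or Lemma 5.

Suppose that our bundle is not a spiral. Choose consecutive edges $e_1,\dots,e_{240}$ such that the odd gaps are linked at both ends. Their block $\Sigma$ is connected and has only even degrees. Let $A'$ and $B'$ be the upper ends of $e_1$ and $e_{240}$.

By Lemma 2, $\Sigma$ can be rearranged into a closed trail based at $A'$, and this trail visits $B'$. Cutting it there gives two systems traversable from $A'$ to $B'$. One of them has at least $120$ long edges. Sort it and call it $\Sigma_1$.

The long edges of $\Sigma_1$ form a spiral. To see this, take a height in its upper gap $l$ that is not the height of an edge end. The degrees of the nodes of $\Sigma_1$ in $U$ below this height have an odd sum, because $A'$ lies below it and $B'$ lies above it. Long edges contribute $l$ to the sum. So the number of short edges over this height is congruent to $l+1$ modulo $2$. In $D$ all degrees are even, and the corresponding number for the lower gap $l$ is congruent to $l$.

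We can therefore make a replacement within $\Sigma_1$. Its frames lie between $e_1$ and $e_{240}$. Any removed point that lies on $e_1$ or $e_{240}$ thus also lies on one of these frames, which are kept. Consequently, the modified $\Sigma$ is connected, has only even degrees, and still has the graphs of $e_1$ and $e_{240}$ in its support. By (2), the whole system remains traversable. ∎

**Theorem 1 (a finite list for layered terrain).** *Consider $N\ge2$ parallel layers with arbitrary widths, speeds and turning radii, each boundary belonging to its faster side. Every minimum-time path between two configurations crosses each boundary at most $1100N$ times and is a smooth concatenation of at most $8000N^2$ pieces.*

**Proof.** *Step 1: paths with few crossings.* Suppose that a path has $\chi_q\le K$ for all $q$. It then splits into at most $(N-1)K+1\le1000N^2$ parts, each contained in one layer.

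Enclose a part that lies in $\mathcal P_q$ in a closed rectangle contained in $\overline{\mathcal P_q}$. Any curve in this rectangle with curvature at most $1/r_q$ is a path, and its speed is at least $v_q$. So replacing the part by a shortest such curve with the same end configurations does not increase the time.

By Theorem A, these replacements give a path with at most $8000N^2$ arcs and segments. If the original path is optimal, each part is already shortest, so the original path has at most $8000N^2$ pieces.

*Step 2: some optimal path is finite.* Let $\Gamma$ be optimal, with time $T$, and let $\varepsilon>0$ be small. Select finitely many passes, including any that contain an end of $\Gamma$, so that the other passes have total length below $\varepsilon$.

Consider one of the finitely many complementary subpaths, and let $\ell$ be the total length of its passes. Its end tangents are horizontal. Since $\theta'=0$ almost everywhere off the passes, its heading varies by $O(\ell)$ and its height by $O(\ell^2)$. The constants here depend only on the terrain.

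Replace this subpath by three parts:

1. two arcs of radius $\max_q r_q$, leading to a horizontal tangent at a height where the subpath has its largest speed;
2. a slide whose length is the total length of the horizontal portion of the subpath;
3. two more such arcs, leading to a horizontal tangent at its final height.

The arcs have total length $O(\ell)$. After translating the parts horizontally, we obtain a finite path of time at most $T+O(\varepsilon)$. Its final point is displaced by $O(\varepsilon)$.

Apply Proposition 1 until every $\chi_q$ is at most $K$, and then apply Step 1. As $\varepsilon\to0$, a subsequence of the resulting paths has a fixed sequence of curvatures, and the lengths of its arcs and segments converge. By Lemma 1, the limit is a finite optimal path with the end configurations of $\Gamma$.

*Step 3: every optimal path has few crossings.* Suppose that an optimal path has $\chi_q>K$ for some $q$, possibly $\chi_q=\infty$. Choose $K+2$ points on it that lie alternately on the two sides of this boundary. Cut the path at these points, and use Step 2 to replace each part by a finite optimal path.

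The result is a finite optimal path with $\chi_q>K$, which contradicts Proposition 1. Hence $\chi_q\le K\le1100N$ for all $q$, and Step 1 bounds the number of pieces. ∎

The computations in [11] show an abrupt change of the optimal path as a speed varies. In a layered terrain, such changes are confined to the boundaries of finitely many cells. By the *data* we mean the boundary heights, the speeds, the radii, the end points and the unit end tangents.

**Corollary 1 (finitely many regimes).** *For each $N$, the set of data for $N$ layers has a finite partition into analytic cells. On each cell one can choose a minimum-time path of a fixed type whose piece lengths are analytic in the data. In particular, the minimum time is analytic on each cell.*

**Proof.** When two adjacent speeds are equal, assign the boundary to the lower layer. This affects neither the paths nor their times. An arc of an optimal path turns by less than $2\pi$, since a full circle could be deleted.

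For a fixed type, the end conditions, the containment of the pieces in their layers, and the time are therefore expressed by arithmetic operations and by sine and cosine on bounded intervals. They are definable in the o-minimal structure $\mathbb R_{\rm an}$. By Theorem 1, only finitely many types need to be compared, so optimality is definable too.

In $\mathbb R_{\rm an}$, a definable family of nonempty sets has a definable selection, and a definable map is analytic on each cell of a finite partition into analytic cells [5]. Apply these facts to the optimal types and lengths. ∎

## 4 Examples

### 4.1 Many parallel regions

A thin slow layer is crossed cheaply only at a steep angle. To build up that angle, the vehicle must first move away from the layer. We nest this effect at $n$ scales.

**Theorem 2 (sharpness).** *For each $n\ge1$, there are a terrain with $N=2n+1$ layers of two alternating kinds and two configurations such that every minimum-time path between them makes at least $n^2$ crossings. At least $n$ of these are at one boundary. In particular, the path has more than $(N-1)^2/4$ pieces.*

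**Proof.** Let $\kappa=20(n+1)$ and $a_j=\kappa^{j-n-3}$. For $j=1,\dots,n$, let *wall* $j$ be the layer
$$a_j^2<(-1)^jy<a_j^2+a_1a_j .$$
It lies in $|y|\le2a_j^2$. The walls have speed $a_1$ and radius $1/2$. The other layers have speed $1$ and radius $1$.

Start at the origin with $\theta=\pi/2$. Visit in turn the heights $y_j=(-1)^{j+1}a_{j+1}^2/2$, $j=1,\dots,n+1$, using passes that consist of two unit arcs and have $c=1$ at both ends. Take the end of this path as the final configuration.

Such a pass of height $H$ has length at most $\pi\sqrt H$. The total length is therefore at most $\pi\sum_{j=2}^{n+2}a_j<4/\kappa$. The first pass meets no wall, and the pass from $y_j$ to $y_{j+1}$ meets only walls $1,\dots,j$. In these walls $1-c\ge a_{j+1}^2/4$, so $|\cos\theta|\ge a_{j+1}/2$. The time that this pass spends in them is at most $\sum_{i\le j}2a_i/a_{j+1}\le4/\kappa$. Hence the minimum time is at most $(4n+4)/\kappa=1/5$.

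Consider any path between the two configurations with time at most $1/5$. Its heading changes by at most $2/5$, so $c>0$ throughout. Suppose that it reaches the outer boundary of wall $j$, and consider its first complete passage through that wall.

The passage has length at most $a_1/5$ and covers a height $a_1a_j$. So at some point $Z_j$ of it, the path moves outward with $|\cos\theta|\ge5a_j$. At this point $1-c\ge25a_j^2/2$.

The pass containing $Z_j$ starts with $c=1$, and $|dc/dy|\le2$. It therefore starts at a vertical distance of more than $4a_j^2$ from $Z_j$. This places its start at $|y|>2a_j^2$ on the opposite side of the $x$-axis. Before reaching $Z_j$, the pass crosses both boundaries of walls $1,\dots,j-1$ and the inner boundary of wall $j$. If $j>1$, the path also reached the outer boundary of wall $j-1$ before this pass began.

The final point lies beyond wall $n$. By downward induction, we obtain disjoint subpaths with $2j-1$ crossings for $j=1,\dots,n$. The total is $n^2$, and each subpath crosses the inner boundary of wall $1$. ∎

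### 4.2 Five heterogeneous regions

The replacements in Section 3.2 need horizontal room. If the layers are confined to a narrow box, the vehicle may have to gain displacement through many small steps.

**Theorem 3 (no finite list in general).** *For every $k$, there are a partition of the plane into four rectangles and their complement, positive speeds and radii, and two configurations such that every minimum-time path between them changes region at least $k$ times.*

**Proof.** We may assume that $k\ge2$ is even. Choose $a\in(0,1/10)$ so small that, with $S=1-\sqrt{1-a^2}$ and $W=5S/2$, we have $W<1/(10k)$ and $2W^2<a$. Put $\varepsilon=S/(10k)$ and $\rho=\varepsilon/(10k)$. Define $b>a$ by $1-\sqrt{1-b^2}=S+\varepsilon$.

Stack four rectangles over $0\le x\le W$ to form a box. We describe them by the normalized height $z$ within the box.

| Region | Range of $z$ | Radius | Speed |
|---|---|---|---|
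| $\mathcal P_4$ | $[b+W^2,1]$ | $\rho$ | $\rho$ |
| $\mathcal P_3$ | $(b,b+W^2)$ | $\rho$ | $\rho W^2$ |
| $\mathcal P_2$ | $[-a,b]$ | $1$ | $1$ |
| $\mathcal P_1$ | $[-1,-a)$ | $\rho$ | $\rho$ |

The complement of the box has radius $1$ and a speed $v_0<\rho W^2$, to be chosen.

Call the pass with profile $c=z$ on $[-1,1]$ a *full pass*. Its time is at most $\pi+\lambda(b+W^2)<5$, and its displacement is $(1-\rho)\varepsilon$.

Start at the top of the box at $x=1.1S$, heading right. Make $k$ full passes, alternately down and up. Each starts with $1.1S\le x\le1.2S$ and stays within horizontal distance $S+\varepsilon+\rho<1.1S$ of its start. So the path stays in the box. Take its end as the final configuration.

We claim that every path in the box with these end configurations and time at most $5k$ contains at least $k$ full passes.

First, consider a maximal subpath in $\mathcal P_2$ that has a horizontal tangent. Along it $|d\cos\theta|\le|dx|$, and $x$ is monotone as long as $|\cos\theta|<1$. Hence $|\cos\theta|\le W$ on the whole subpath, and its height varies by at most $2W^2<a$. Call such a subpath a *shallow visit*.

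Suppose that the path is at the top of the box, heading right, with $x\ge S$. Until it next reaches $\mathcal P_2$, its passes have $z$-extent less than $1$, so $c>0$.

That next visit to $\mathcal P_2$ cannot be shallow. If it were, then $1-c\le W^2$ at the point of entry. Each point of the preceding passage through $\mathcal P_3$ is joined, by a vertically monotone part of that passage, either to a horizontal tangent or to the point of entry. So $1-c\le2W^2$ and $|\cos\theta|\le2W$ throughout the passage. Its time would then be at least $1/(2W)>5k$.

The path therefore crosses $\mathcal P_2$ in a single pass, which starts with $c=1$ and $x\ge S$. If the pass also ended with $c=1$, the Lipschitz bound would give $c\ge|z|$. The pass would then advance at least $2S$ to the right and leave the box. So it ends with $c=-1$, and the Lipschitz bound forces it to be a full pass. It ends at the bottom of the box, heading left, with $x\le W-S$.

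From there, shallow visits to $\mathcal P_2$ stay in $z<0$. Thus $c<0$ until the path next crosses $\mathcal P_2$ in a single pass. By the same argument, this is a full pass. It ends at the top, heading right, with $x\ge S$, and the reasoning repeats.

Outside its full passes, the path consequently moves right only in $\mathcal P_3\cup\mathcal P_4$. It gains at most $5k\rho=\varepsilon/2<(1-\rho)\varepsilon$ there. Since its total displacement is $k(1-\rho)\varepsilon$, the claim follows.

Finally, suppose that for a sequence $v_0\to0$ there are optimal paths that change region fewer than $k$ times. Their times are at most $5k$. By Lemma 1, a subsequence converges to a path whose time is at most $5k$ for every fixed $v_0\in(0,\rho W^2)$. This path must stay in the box. By the claim, it passes between the interiors of $\mathcal P_1$ and $\mathcal P_4$ at least $k$ times. The nearby optimal paths do the same, which is a contradiction. So every sufficiently small $v_0$ has the required property. ∎

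## 5 Conclusion

Dubins' reduction to a finite list of path types extends to parallel layers with arbitrary speeds and turning radii, each boundary belonging to its faster side. The largest number of pieces in a minimum-time path through $N$ layers is $\Theta(N^2)$. For general polygonal partitions, no list depending only on the number of regions exists. The best constants remain open, as does the smallest sufficient list for two half-planes.

## References

[1] P. K. Agarwal, T. Biedl, S. Lazard, S. Robbins, S. Suri, and S. Whitesides. Curvature-constrained shortest paths in a convex polygon. *SIAM J. Comput.*, 31(6):1814–1851, 2002.

[2] J. Backer and D. Kirkpatrick. Finding curvature-constrained paths that avoid polygonal obstacles. In *Proc. Symposium on Computational Geometry*, 2007.

[3] G. Barles, A. Briani, and E. Trélat. Value function for regional control problems via dynamic programming and Pontryagin maximum principle. arXiv:1605.04079, 2016.

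[4] J.-D. Boissonnat, A. Cérézo, and J. Leblond. Shortest paths of bounded curvature in the plane. *J. Intell. Robotic Syst.*, 11:5–20, 1994.

[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540, 1996.

[6] L. E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *Amer. J. Math.*, 79:497–516, 1957.

[7] B. Hérissé and R. Pepy. Shortest paths for the Dubins' vehicle in heterogeneous environments. In *Proc. IEEE Conference on Decision and Control*, 2013.

[8] J. S. B. Mitchell and C. H. Papadimitriou. The weighted region problem: finding shortest paths through a weighted planar subdivision. *J. ACM*, 38(1):18–73, 1991.

[9] P. Pharpatara, B. Hérissé, and Y. Bestaoui. 3D-shortest paths for a hypersonic glider in a heterogeneous environment. HAL hal-01163725, 2015.

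[10] R. G. Sanfelice and E. Frazzoli. On the optimality of Dubins paths across heterogeneous terrain. In *Hybrid Systems: Computation and Control*, 2008.

[11] R. G. Sanfelice, S. Z. Yong, and E. Frazzoli. On minimum-time paths of bounded curvature with position-dependent constraints. arXiv:1310.2578, 2013.

[12] H. J. Sussmann and G. Tang. Shortest paths for the Reeds–Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control. Report SYCON-91-10, Rutgers University, 1991.
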